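# Provable Warm-Started Low-Rank Compression in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** PowerGossip (Vogels et al., 2020) compresses differences between neighboring models with power iteration steps that are warm-started from the previous round. Its analysis covers only random projections, and leaves open whether the compressor used in practice reaches consensus. We prove that the iterates of PowerGossip converge on every connected network and from every input. If each update is multiplied by one random scalar, which may be arbitrarily close to 1 and tend to 1, the limit is almost surely the exact average for all inputs outside an explicit null set. On a single link, without this scalar, we determine exactly when PowerGossip succeeds, and show that no rank-1 projection rule has a better asymptotic rate. Finally, with random steps and a tiny perturbation of the stored vectors, one power step per round matches an exact SVD up to a subpolynomial factor. This gives rates for consensus and non-convex optimization on any network.

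## 1 Introduction

In decentralized learning, workers train a shared model by averaging their parameters with a few neighbors. The models are large, so these messages must be compressed.

PowerGossip (Vogels et al., 2020) does this with one stored vector per edge. In each round, two neighbors advance that vector by power iteration on the difference of their models, and then average their models along it. The method needs little memory and performs well without tuning. Its guarantees, however, concern a substitute that draws a new random projection in each round. The warm start is what lets PowerGossip exploit low-rank structure, and it has not been analyzed on a network.

The obstacle is feedback. Power iteration finds a large singular direction only if its vector overlaps with that direction. Here the matrix moves in every round, driven by vectors on other edges that are correlated with our own. These movements could keep cancelling the overlap. The workers could also drift forever, so that their disagreement is always somewhere the vectors have not yet looked.

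In this paper, we address both possibilities. We exclude drift for the unmodified algorithm, using the geometry of matrices of bounded rank. We exclude persistent cancellation as soon as the step length is slightly random. This randomness adds no new directions, and the compressor is unchanged. Together, the two results give consensus on every connected network. We then obtain the exact rate on one link, and rates on general networks when the stored vectors are slightly perturbed.

Our results stop short of one natural statement. With three or more workers and a step of exactly 1, we prove that a limit exists, but not that it is the average for almost every input.

## 2 Related work

**Low-rank compression.** Warm-started power iteration underlies PowerSGD (Vogels et al., 2019) and Dion (Ahn et al., 2025). Xie et al. (2025) show that PowerSGD can fail, and restore convergence with a periodic SVD. Chen et al. (2025) also use periodic SVDs. Analyses of the noisy power method (Hardt and Price, 2014) require errors that are small compared with the overlap, which feedback does not guarantee. It is well known that single-vector Krylov methods miss repeated singular values (see Meyer et al., 2024).

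**Decentralized optimization.** Koloskova et al. (2019) assume that the compressor is contractive on every input, and Vogels et al. (2020) assume that $\mathbb E\,\mathcal C(X)=\delta X$. A warm-started compressor has neither property, since it can return zero on a large input. Our optimization proof follows the usual outline (Koloskova et al., 2020) once a replacement for these assumptions is available.

**Proof techniques.** Standard results on avoiding unstable points need a smooth map (Lee et al., 2016) or noise in the unstable directions (Pemantle, 1990). PowerGossip is singular exactly where it would stall, and a random step length need not excite those directions. Stratifications have been used to study subgradient methods (Davis et al., 2020; Lai and Song, 2025). The idea that multiplicative noise limits what feedback can stabilize appears in Ranade and Sahai (2019). Our single-link analysis uses a Krylov determinant familiar from Rutishauser's qd algorithm and from linear control.

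## 3 Decentralized machine learning

There are $n$ workers on a connected graph. Worker $i$ holds $X_i\in\mathbb R^{p\times q}$. We write $X=(X_1,\dots,X_n)$, $\bar X=\frac1n\sum_iX_i$ and $d=\min(p,q)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral.

In the consensus problem, the workers want to drive
$$\mathcal E_t=\sum_i\|X_i^{(t)}-\bar X^{(t)}\|^2$$
to zero while preserving $\bar X$. In optimization, they minimize $f=\frac1n\sum_if_i$, and worker $i$ has stochastic gradients of $f_i$.

We orient each edge $e=(i,j)$ arbitrarily. Its weight in the mixing matrix $W$ is $w_e=W_{ij}$, and we set
$$D_e=X_j-X_i,\qquad H_e=\begin{pmatrix}0&D_e\\D_e^\top&0\end{pmatrix}.$$

## 4 Algorithm

Each edge stores a unit vector $z_e\in\mathbb R^{p+q}$ of the form $(u,0)$ or $(0,v)$. We call these forms the two *sides*. Initially $z_e=(0,v)$, with $v$ uniform on the sphere.

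> **Algorithm 1** (round $t$ of rank-1 PowerGossip with $s\ge1$ power steps)
>
> 1. Each edge repeats $s$ times: $z'\gets z_e$, $\;g_e\gets\|H_ez'\|$, $\;z_e\gets H_ez'/g_e$.
> 2. One of $z',z_e$ is now $(u_e,0)$ and the other is $(0,v_e)$. Set $F_e=g_eu_ev_e^\top$.
> 3. Set $X^{(t+1)}=X^{(t)}+\theta_tA^{(t)}$, where each edge $e=(i,j)$ contributes $w_eF_e$ to $A_i^{(t)}$ and $-w_eF_e$ to $A_j^{(t)}$.

Thus $F_e$ equals $D_ev_ev_e^\top$ or $u_eu_e^\top D_e$. With $\theta_t=1$, this is the consensus algorithm of Vogels et al. (2020). If a product $H_ez'$ vanishes, we redraw $z_e$ at random on the opposite side. We write $g_e^{(t)}$ for the last gain $g_e$ of round $t$, and $G_t^2=\sum_ew_e(g_e^{(t)})^2$.

### 4.1 Properties

**Monotone gains.** For a unit vector $z$ and symmetric $H$, Cauchy–Schwarz gives $\|Hz\|^2\le\|H^2z\|$. Gains therefore do not decrease within a round. If $z$ is the vector at the start of the round, then
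$$\|H_ez\|\le g_e^{(t)},\qquad \|H_e^sz\|\le (g_e^{(t)})^s.\tag{1}$$

**Dissipation.** The average is preserved. For any $Z$, we have $\langle Z,A\rangle=-\sum_ew_e\langle Z_j-Z_i,F_e\rangle$. Taking $Z=X$ gives $\langle X,A\rangle=-G_t^2$. Taking $Z=A$ and using Cauchy–Schwarz gives $\|A\|^2\le(1-\lambda_{\min}(W))G_t^2$. Hence
$$\mathcal E_{t+1}\le\mathcal E_t-\theta_t\big(2-\theta_t(1-\lambda_{\min}(W))\big)G_t^2.\tag{2}$$

**Blind spots.** Dissipation does not imply consensus. Let $p=q$ exceed the number of edges, and let $X_i=i\cdot I$. Some $y\neq0$ is orthogonal to all initial vectors. As long as nothing is redrawn, induction shows that the stored vectors stay orthogonal to $y$ and that $X_iy=X_i^\top y=iy$. Random steps do not help. Under (A2) below, all differences stay invertible almost surely, so nothing is ever redrawn.

Rank deficiency can also cause failure. Take a path with $X_1=\operatorname{diag}(1,0)$, $X_2=0$, $X_3=\operatorname{diag}(0,1)$ and $s\ge2$. Each edge then locks onto a different diagonal entry.

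## 5 Theoretical analysis

### 5.1 Assumptions and setup

**(A1) Network.** $W$ is symmetric and doubly stochastic, with $w_e>0$ on edges and zero entries between distinct non-neighbors. Its spectral gap is $\rho=1-\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2^2>0$.

**(A2) Steps.** Each $\theta_t$ lies in $[\frac12,1]$. Given everything computed before it, $\theta_t$ has a density bounded by $\Lambda_t=\Lambda(t+1)^\alpha$, for some $\Lambda<\infty$.

For example, $\theta_t$ may be uniform on $[1-10^{-9}(t+1)^{-\alpha},\,1]$. The workers can draw it from a shared seed.

**(A3) Inputs.** Each initial difference $D_e^{(0)}$ has $d$ distinct positive singular values.

This holds for Lebesgue-almost every input, and requires no lower bound on the gaps. The examples in Section 4.1 show that neither "distinct" nor "positive" can simply be dropped.

### 5.2 Convergence

Our first result is deterministic and includes the original algorithm.

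**Theorem 1.** *Assume (A1). For every input, all initial vectors and every sequence $\theta_t\in[\frac12,1]$, the iterates $X^{(t)}$ converge.*

This does not follow from (2), which only shows that the steps are square-summable. Our main result identifies the limit.

**Theorem 2.** *There is $\alpha=\alpha(p,q)>0$ such that, under (A1) and (A2), the following hold almost surely.*

1. *For any input, on each edge whose limiting difference is nonzero, $z_e^{(t)}$ is exactly orthogonal to the top singular vectors of $D_e^{(t)}$ for all large $t$.*
2. *Under (A3), no vector is ever redrawn, and $X_i^{(t)}\to\bar X^{(0)}$ for every worker $i$.*

An exact blind spot is thus the only way to fail. A small overlap cannot be kept small forever, whatever the network does.

### 5.3 Convergence rates

**A single link.** For two workers we need no random steps, and we can find the exact rate.

**Theorem 3.** *Let $n=2$, $\theta_t=1$ and $\omega=|1-2W_{12}|\in(0,1)$. Let $D^{(0)}$ have rank $r\ge1$.*

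1. *If a positive singular value of $D^{(0)}$ is repeated, PowerGossip almost surely fails to reach consensus.*
2. *Otherwise, almost surely, every positive singular value of $D^{(t)}$ equals $\omega^{t/r}e^{O(\sqrt t)}$.*
3. *Any other choice of left or right rank-1 orthogonal projections, with the same $W$, gives $\|D^{(t)}\|_2\ge c_0\,\omega^{t/r}$, where $c_0>0$ depends only on $D^{(0)}$.*

One warm-started step per round therefore has the same exponent as an exact SVD. Random right projections give $\mathbb E\|D^{(t)}\|^2=(1-\frac{1-\omega^2}{q})^t\|D^{(0)}\|^2$, so the warm start replaces the dimension by the rank. For square matrices of full rank and $s=1$, the asymptotic progress per transmitted number equals that of uncompressed gossip. This is consistent with the consensus experiments of Vogels et al. (2020).

**Compressed consensus.** Theorem 2 has no rate, and no uniform rate is possible over inputs close to a blind spot. A very small perturbation removes this obstruction.

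**(A4) Perturbation.** The $\theta_t$ are independent and uniform on $[\frac12,1]$. Before each round, each $z_e$ receives independent $\mathcal N(0,\beta^2I/m)$ noise on its own side and is renormalized. Here $m=\max(p,q)$ and $0<\beta\le1$.

For a sufficiently large absolute constant $C_0$, set
$$k=\Big\lceil\sqrt{\ln(2m/\beta)/s}\,\Big\rceil,\qquad\delta=e^{-C_0k}/d .$$

**Theorem 4.** *Assume (A1) and (A4). For every input, edge and time $t$, conditionally on the state before round $t$,*
$$\frac1k\sum_{j=0}^{k-1}\mathbb E\,(g_e^{(t+j)})^2\ge e^{-C_0k}\|D_e^{(t)}\|_2^2.\tag{3}$$
*Consequently, $\mathbb E\,\mathcal E_{t+k}\le(1-k\rho\delta/6)\,\mathbb E\,\mathcal E_t$.*

An exact SVD has gain $\|D_e\|_2$. The noise by itself guarantees only a fraction of order $\beta^2/m$ of the squared gain. In (3), the loss is $(m/\beta)^{o(1)}$ for $s=1$, and it is constant for $s\ge\ln(2m/\beta)$.

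**Compressed optimization.** Start from identical models, and replace line 3 by
$$X_i^{(t+1)}=X_i^{(t)}+\theta_t\big(A_i^{(t)}-\eta\,\Gamma_i^{(t)}\big),\tag{4}$$
where the $\Gamma_i^{(t)}$ are independent unbiased estimates of $\nabla f_i(X_i^{(t)})$.

**(A5) Losses.** Each $f_i$ is $L$-smooth, and each estimate has variance at most $\sigma^2$. Moreover, $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere, and $f(\bar X^{(0)})-\inf f\le f_0$.

**Theorem 5.** *Under (A1), (A4) and (A5), a suitable $\eta$ gives $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar X^{(t)})\|^2\le\varepsilon$ after*
$$T=O\!\left(Lf_0\left[\frac{\sigma^2}{n\varepsilon^2}+\frac{\zeta+\sigma\sqrt{\rho\delta}}{\rho\delta\,\varepsilon^{3/2}}+\frac1{\rho\delta\,\varepsilon}\right]\right)\text{ rounds.}$$

The leading term depends on neither the network nor the compression. The gradient noise may be degenerate or absent.

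## 6 Conclusion

Warm-started power iteration can be analyzed despite the feedback between edges. Its iterates always converge, an arbitrarily small random variation in the step suffices for consensus from generic inputs, and its rate on one link is optimal. Two questions remain open: whether Theorem 2 holds for almost every input with $\theta_t=1$, and whether its convergence is asymptotically linear.

## A Convergence of the iterates (Proof of Theorem 1)

Call a function $C^{1,1}$ if its gradient is Lipschitz. We use three published results.

**Lipschitz stratification** (introduced by Mostowski; see Parusiński, 1994, and Nguyen and Valette, 2016). Take a compact semialgebraic set $B$ and finitely many compact semialgebraic subsets, at least one of which is a point. There are closed semialgebraic sets $B^0\subset B^1\subset\dots\subset B$ with the following properties.

- Each $B^j\setminus B^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Its components are called strata, and each given subset is a union of strata.
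- Call a vector field *tangent* if at each point it is tangent to the stratum through that point. There is a constant $C$ such that every tangent $\ell$-Lipschitz field on a compact set between $B^{j-1}$ and $B^j$ extends to a tangent $C\ell$-Lipschitz field on $B^j$.

**Short arcs** (Kurdyka, 1992). Every bounded semialgebraic set is a finite union of pieces such that any two points $y,y'$ of a piece are joined within it by a piecewise $C^1$ arc of length at most $C\|y-y'\|$.

**Whitney–Glaeser extension** (see Wells, 1973). Let $\nu$ be a Lipschitz vector field on a subset $Z$ of Euclidean space, with $|\langle\nu(y),y'-y\rangle|\le C\|y-y'\|^2$ on $Z$. Then some $C^{1,1}$ function $\Psi$ on the whole space satisfies $\Psi=0$ and $\nabla\Psi=\nu$ on $Z$.

**Lemma 1 (Separating function).** *For any such stratification and distinct $a,b\in B^0$, there is a $C^{1,1}$ function $\Phi$ with $\Phi(a)\ne\Phi(b)$ whose gradient is tangent on $B$.*

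*Proof.* Start from a smooth compactly supported $\Phi$ that separates $a$ from $b$ and is locally constant near the finite set $B^0$. Suppose inductively that $\nabla\Phi$ is tangent on $B^{j-1}$. Let $P_y$ be the orthogonal projection onto the tangent space of the stratum at $y$, and set $\nu(y)=(I-P_y)\nabla\Phi(y)$.

We first show that $\nu$ is Lipschitz on $B^j$. Take $y,y'\in B^j\setminus B^{j-1}$ and let $R=\operatorname{dist}(y,B^{j-1})$. The field that equals a given unit tangent vector at $y$ and vanishes on $B^{j-1}$ is $1/R$-Lipschitz. Extending it and evaluating at $y'$ gives
$$\|P_y-P_{y'}\|_2=\|(I-P_{y'})P_y\|_2\le C\|y-y'\|/R.$$
The equality holds because the two projections have equal rank.

Next, extend $\nabla\Phi|_{B^{j-1}}$ to a tangent Lipschitz field on $B^j$, and subtract that field from $\nabla\Phi$. The remainder $h$ is Lipschitz, vanishes on $B^{j-1}$, and satisfies $\nu(y)=(I-P_y)h(y)$. Thus $\|\nu(y)\|\le\|h(y)\|=O(R)$, and
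$$\|\nu(y)-\nu(y')\|\le\|P_y-P_{y'}\|_2\|h(y)\|+\|h(y)-h(y')\|=O(\|y-y'\|).$$
Since $\nu=0$ on $B^{j-1}$, it is Lipschitz on all of $B^j$.

Now cover $B^j\setminus B^{j-1}$ by short-arc pieces $T_1,T_2,\dots$ Suppose that $\nu$ vanishes on $Z=B^{j-1}\cup T_1\cup\dots\cup T_{l-1}$. We check the extension condition on $Z\cup T_l$. If $y$ or $y'$ lies in $Z$, then $\|\nu(y)\|=O(\|y-y'\|)$, which suffices. Otherwise join them by a short arc $\gamma$ in $T_l$. Since $\nu(\gamma)\perp\dot\gamma$,
$$\langle\nu(y),y'-y\rangle=\int\langle\nu(y)-\nu(\gamma),\dot\gamma\rangle=O(\|y-y'\|^2).$$

Subtract the resulting $\Psi$ from $\Phi$. This preserves the values on $Z$ and makes the gradient tangent on $Z\cup T_l$. The new $\nu$ is again Lipschitz, by the argument above. Finitely many such corrections complete the induction. ∎

*Proof of Theorem 1.* By (A1) we have $\lambda_{\min}(W)>-1$. So (2) shows that the iterates are bounded and that $\sum_tG_t^2<\infty$.

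Suppose there are two distinct limit points $a,b$. Let $B$ be a closed ball containing the unit neighborhood of the trajectory. Stratify it compatibly with $\{a\}$, $\{b\}$ and all the sets $\{X\in B:\operatorname{rank}D_e\le l\}$. Let $\Phi$ be the function from Lemma 1.

On each stratum, the rank of $D_e$ is constant. Tangent vectors to the manifold of fixed-rank matrices at $D$ have the form $UD+DV$. Hence, for $X\in B$ and $e=(i,j)$,
$$D_ev=0,\quad D_e^\top u=0\quad\Longrightarrow\quad u^\top\big(\nabla_j\Phi(X)-\nabla_i\Phi(X)\big)v=0.\tag{5}$$

Fix a round $t$ and an edge with $F_e=g_euv^\top\ne0$. One of $\|D_e^{(t)}v\|$ and $\|D_e^{(t)\top}u\|$ equals $g_e^{(t)}$. The other is $\|H_e^{(t)}z_e^{(t+1)}\|$. Here we use the warm start: by (1) applied to round $t+1$,
$$\|H_e^{(t)}z_e^{(t+1)}\|\le g_e^{(t+1)}+\|D_e^{(t+1)}-D_e^{(t)}\|=O(G_t+G_{t+1}).$$

We can therefore turn $D_e^{(t)}$ into $(I-uu^\top)D_e^{(t)}(I-vv^\top)$ by moving $X_j$ a distance $O(G_t+G_{t+1})$. For large $t$ the resulting point lies in $B$, and (5) applies to it. Since $\nabla\Phi$ is Lipschitz,
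$$\big|\langle\nabla_j\Phi(X^{(t)})-\nabla_i\Phi(X^{(t)}),F_e\rangle\big|=O(G_t^2+G_{t+1}^2).$$

Summing over edges and applying Taylor's formula gives
$$|\Phi(X^{(t+1)})-\Phi(X^{(t)})|=O(G_t^2+G_{t+1}^2).$$
The right side is summable, so $\Phi(X^{(t)})$ converges. This contradicts $\Phi(a)\ne\Phi(b)$. ∎

## B Convergence to consensus (Proof of Theorem 2)

For $\mu>0$, let $\Pi(H)$ be the spectral projector of $H$ onto the eigenvalues of modulus greater than $2\mu$. Write $\ln^+=\max(\ln,0)$.

**Lemma 2 (Limited cancellation).** *There are $N\ge1$ and $C_1$, depending only on $p+q$, with the following property. Let $H,\Delta$ be real symmetric matrices of size $p+q$. Suppose $H$ has no eigenvalue with modulus in $[\mu,3\mu]$, and $\|\Delta\|_2<\mu/4$. Let $\phi(\theta)=z^\top\Pi(H+\theta\Delta)z$ for a real vector $z$, and assume $\phi(0)>0$. Then there are at most $N$ points $\tau_l\in\mathbb C$ such that*
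$$\ln\frac{\phi(0)}{\phi(\theta)}\le C_1+\sum_l\ln^+\frac1{|\theta-\tau_l|}\qquad\text{for }\theta\in[0,1].$$

The bound does not depend on how small $\phi(0)$ is.

*Proof.* For complex $|\theta|<4$, each eigenvalue of $H+\theta\Delta$ is at distance less than $\mu$ from the spectrum of $H$. None lies on the circle of radius $2\mu$, so the contour formula for $\Pi$ makes $\phi$ holomorphic on this disc. We may assume that $\phi$ is not constant.

In real coordinates, the equation $\phi(\theta)=c$ is semialgebraic in $(H,\Delta,z,\mu,c,\theta)$. The fibers of a semialgebraic family have a uniformly bounded number of components. Our fibers in $\theta$ are discrete, so they have at most $N$ points, with $N$ depending only on $p+q$. Perturbing $c$ shows that the same bound holds with multiplicity. Thus $\phi$ is $N$-valent.

Cartwright's theorem (1935) states that an $N$-valent holomorphic function $\sum a_jx^j$ on the unit disc is bounded in modulus by $C(N)\max_{j\le N}|a_j|\,(1-|x|)^{-2N}$. Rescale $\phi$ so that $\max_{|\theta|\le1}|\phi|=1$. Cauchy's estimates and Cartwright's theorem then give $|\phi|\le C$ on $|\theta|\le3$, with $C$ depending only on $N$.

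Let $\tau_l$ be the zeros of $\phi$ in $|\theta|\le2$, and put $h=\phi/\prod_l(\theta-\tau_l)$. By the maximum principle, $|h|\le C$ on $|\theta|\le3$. Also $|h|\ge3^{-N}$ somewhere on the closed unit disc. The function $\ln(C/|h|)$ is nonnegative and harmonic on $|\theta|<2$. Harnack's inequality therefore gives $|h|\ge e^{-C_1}$ on the whole closed unit disc. The claim follows because $\phi(0)\le1$. ∎

*Proof of part 1.* Set $\alpha=1/(2N)$. Fix an edge and a rational $\mu>0$, and drop the edge index. Write $H_{t+1}=H_t+\theta_t\Delta_t$. Both $\Delta_t$ and $z_{t+1}$ are determined before $\theta_t$ is drawn. Define the overlap
$$a_t=z_t^\top\Pi(H_t)z_t\le1.$$

Call round $t$ *calm* if $(H_t,\Delta_t)$ satisfies the hypotheses of Lemma 2. Suppose that $t$ is calm and $a_t>0$. Apply the lemma with $z=z_{t+1}=H_t^sz_t/\|H_t^sz_t\|$. Then $\phi(\theta_t)=a_{t+1}$, and (1) gives $\phi(0)\ge a_t(3\mu/g_t)^{2s}$. Hence
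$$\ln a_{t+1}\ge\ln a_t+s\ln\frac{9\mu^2}{g_t^2}-C_1-N\ln\Lambda_t-\ell_t,\tag{6}$$
where $\ell_t=\sum_l\ln^+\frac1{\Lambda_t|\theta_t-\tau_l|}$. In all other rounds, set $\ell_t=0$.

By (A2), each summand of $\ell_t$ exceeds $x$ with conditional probability at most $2e^{-x}$. Thus $\mathbb E\,\ell_t\le2N$. In particular every $\ell_t$ is finite, and Fatou's lemma gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\ell_t<\infty\quad\text{almost surely.}\tag{7}$$

Now suppose that all rounds $t\ge t_0$ are calm and that $a_{t_0}>0$. Then (6) applies to all of them. Since $\sum_tg_t^2<\infty$, the AM–GM inequality gives
$$\sum_{t_0\le t<T}\ln(1/g_t^2)\ge T\ln T-O(T).$$
Summing (6) and using $a_T\le1$, we obtain
$$\sum_{t<T}\ell_t\ge(s-N\alpha)T\ln T-O(T)\ge\tfrac12T\ln T-O(T).$$
This contradicts (7). The event therefore has probability zero, simultaneously for all edges, all rational $\mu$ and all $t_0$.

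By Theorem 1, $H_t$ has a limit. If the limit is nonzero, choose a rational $\mu$ below one third of its smallest positive eigenvalue. Since $\Delta_t\to0$, all late rounds are calm. So $a_t=0$ in all of them, which proves part 1.

*Proof of part 2.* Let $Q(H,z)$ be the Gram determinant of $H^2z,H^4z,\dots,H^{2d}z$. By Vandermonde's formula, $Q\ne0$ exactly when $D$ has $d$ distinct positive singular values and $z$ overlaps with each corresponding singular vector on its side.

Under (A3), this holds almost surely at time zero. Power steps preserve it, since they multiply these overlaps by positive numbers. The polynomial $\theta\mapsto Q(H_t+\theta\Delta_t,z_{t+1})$ is then nonzero at $\theta=0$, and hence almost surely nonzero at $\theta_t$.

By induction, $Q(H_t,z_t)\ne0$ for all $t$ and all edges. No product vanishes, and the orthogonality in part 1 never occurs. All limiting differences are therefore zero. Since the graph is connected and the average is preserved, every worker converges to $\bar X^{(0)}$. ∎

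## C A single link (Proof of Theorem 3)

Put $\gamma=2W_{12}$ and $c=\ln(1/\omega)$. Represent the state as $(M,v)$, where $M$ is $D$ or $D^\top$ and $v$ is the stored vector. There are two operations:

- A *power step* maps $(M,v)$ to $(M^\top,Mv/\|Mv\|)$.
- A *deflation* maps $(M,v)$ to $(MJ,v)$, where $J=I-\gamma vv^\top$.

Deflation multiplies $Mv$ by $1-\gamma$. Up to the sign of the stored vector, a round therefore consists of $s-1$ power steps, one deflation, and one more power step. Almost surely, no product vanishes.

**Parts 1 and 3.** A repeated singular value has a singular pair whose right vector is orthogonal to the initial $v$. Both operations preserve this pair, its singular value, and its orthogonality to the stored vector. This proves part 1.

The singular values of $J$ are $1,\dots,1,\omega$. Any deflation therefore preserves the rank and multiplies $\|\wedge^rM\|_2$, the product of the positive singular values, by at least $\omega$. This proves part 3.

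**Part 2.** The first deflation changes $MM^\top$ by a multiple of $uu^\top$, where $u\propto Mv$ is the next stored vector. This leaves the Krylov space of $u$ unchanged. As the positive singular values are distinct, that space is almost surely the whole column space.

From then on, the stored vectors lie in the row and column spaces, and these spaces stay fixed. After the first round we may thus take $M$ to be an invertible $r\times r$ matrix, with $v$ cyclic for $S=M^\top M$.

Let $y_1,\dots,y_r$ be the logarithms of the singular values, let $\bar y$ be their mean, and let $v_l$ be the coordinates of $v$ in the right singular basis. Define
$$V=\sum_l(y_l-\bar y)^2,$$
$$K=\frac{|\det[v,Sv,\dots,S^{r-1}v]|}{|\det M|^{r-1}}=\prod_l|v_l|\prod_{l<l'}2\sinh|y_l-y_{l'}|>0.$$

**Lemma 3 (Effect of the two operations).** *Let $a=-\ln\|M^{-\top}v\|-\bar y$ and $b=\ln\|Mv\|-\bar y$. Then $a\le b$.*

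1. *A power step preserves $V$, changes $\ln K$ by $-rb$, and makes the new $a$ equal to the old $b$.*
2. *A deflation preserves $K$, lowers $\bar y$ by $c/r$, and changes $V$ by at most $c^2-2ca$.*

*Proof.* We have $a\le b$ because $\langle M^{-\top}v,Mv\rangle=1$. A power step multiplies $v_l$ by $e^{y_l}/\|Mv\|$. All claims of part 1 follow.

For a deflation,
$$[v,(JSJ)v,(JSJ)^2v,\dots]=(1-\gamma)J^{-1}[v,(J^2S)v,(J^2S)^2v,\dots].$$
The range of $J^2S-S$ lies in the span of $v$. By column operations, the last bracket has the same determinant as $[v,Sv,S^2v,\dots]$. Both the numerator and the denominator of $K$ are therefore multiplied by $\omega^{r-1}$.

To track $V$, follow $M(\tau)=M\exp(-\tau vv^\top)$ for $0\le\tau\le c$. Its endpoint has the same singular values as $MJ$. Along this path, $\bar y(\tau)=\bar y-\tau/r$ and $\dot S=-vv^\top S-Svv^\top$. Since $V=\frac14\operatorname{tr}(\ln S)^2-r\bar y^2$, Jensen's inequality gives
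$$\dot V=-v^\top(\ln S(\tau))v+2\bar y(\tau)\le\ln\big(v^\top S(\tau)^{-1}v\big)+2\bar y=2\tau-2a.$$
Integrating over $[0,c]$ completes the proof. ∎

Between two deflations there are $s$ power steps. Their values of $b$ satisfy $b_1\le\dots\le b_s=a$, where $a$ is taken at the later deflation. Over these steps, $\ln K$ changes by at least $-rsa$. Consequently,
$$\Omega=V-\frac{2c}{rs}\ln K,$$
evaluated after each deflation, grows by at most $c^2$ per round.

On the other hand,
$$\ln K\le\sum_{l<l'}|y_l-y_{l'}|\le r\sqrt{rV/2},$$
so $\Omega\ge V-c\sqrt{2rV}\ge V/2-c^2r$. Hence $V\le2c^2t+O(1)$ after $t$ rounds. As $\bar y=-ct/r+O(1)$, every $y_l$ equals $-ct/r+O(\sqrt t)$. ∎

## D Compressed consensus (Proof of Theorem 4)

In this section, $C$ denotes an absolute constant that may change between lines.

**Lemma 4 (Random evaluation).** *Let $\chi$ be uniform on $[\frac12,1]$, or a centered Gaussian of any variance. Every vector-valued polynomial $P$ of degree at most $l$ satisfies $\mathbb E\ln\|P(\chi)\|\ge\ln\|P(0)\|-Cl$.*

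*Proof.* The cases $P(0)=0$ and $\chi\equiv0$ are trivial. Otherwise, project onto $P(0)$ and factor. It suffices to show $\mathbb E\ln|1-\chi/\tau|\ge-C$ for all complex $\tau\ne0$. The density of $\chi$ at $x$ is at most $2/|x|$. Thus $\Pr(|1-\chi/\tau|<x)\le8x$ for $0<x\le\frac12$. Integrating this tail proves the bound. ∎

Fix an edge with $D_e^{(t)}\ne0$, and index rounds by their offset $j$ from $t$. Let $\hat z_j$ be the perturbed vector before renormalization, so that $\mathbb E\ln\|\hat z_j\|\le1$. For $0\le j\le k$, define
$$R_j=\ln\|H_j^{s(k-j)}\hat z_j\|.$$
This measures what the remaining power steps would achieve if the matrix stopped moving.

The component of $\hat z_0$ along a top singular vector is Gaussian with variance $\beta^2/m$. Its expected log-modulus is smallest when its mean is zero. Therefore
$$\mathbb ER_0\ge sk\ln\|D_e^{(t)}\|_2+\ln(\beta/\sqrt m)-1.$$

Write $H_{j+1}=H_j+\theta_j\Delta_j$, with $\Delta_j$ determined before $\theta_j$, and put $l=s(k-j-1)$. We apply Lemma 4 twice. First, project $H_{j+1}^l\hat z_{j+1}$ onto $H_{j+1}^lz_{j+1}$ and average over the new noise. Second, average over $\theta_j$, using the polynomial $(H_j+\theta\Delta_j)^lz_{j+1}$. Together with (1), this gives
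$$\mathbb ER_{j+1}\ge\mathbb E\ln\|H_j^lz_{j+1}\|-C(l+1)\ge\mathbb ER_j-s\,\mathbb E\ln g_j-Csk.$$
Inductively, all these norms are positive almost surely, so nothing is redrawn in this window.

Sum over $j$, and use $\mathbb ER_k\le1$ and the definition of $k$:
$$\frac1k\sum_{j<k}\mathbb E\ln g_j\ge\ln\|D_e^{(t)}\|_2-Ck.$$
Jensen's inequality now gives (3).

Next, $\sum_ew_e\|D_e^{(t)}\|_2^2\ge\frac1d\sum_ew_e\|D_e^{(t)}\|^2\ge\rho\,\mathcal E_t/(2d)$. With $\kappa=\rho\delta/6$, inequality (3) therefore implies
$$\frac13\sum_{j<k}\mathbb E\,G_{t+j}^2\ge k\kappa\,\mathbb E\,\mathcal E_t.\tag{8}$$
The coefficient of $G_t^2$ in (2) is independent of $G_t$, and has mean at least $\mathbb E[2\theta(1-\theta)]=\frac13$. Summing (2) over $k$ rounds and applying (8) finishes the proof. ∎

## E Compressed optimization (Proof of Theorem 5)

The proof of (8) used only that each update direction is determined before its step $\theta_t$. It therefore also holds for (4). Note that $k\kappa\le1$.

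By (A5),
$$\sum_i\|\nabla f_i(X_i^{(t)})-\nabla f(\bar X^{(t)})\|^2\le2L^2\mathcal E_t+2n\zeta^2.$$
Take $\eta\le\kappa/(12L)$. Separate the gradient noise, apply Young's inequality with parameter $\kappa/8$, and use (2) for the gossip part. This yields
$$\mathbb E\,\mathcal E_{t+1}\le(1+\kappa/4)\,\mathbb E\,\mathcal E_t-\tfrac13\mathbb E\,G_t^2+U,\qquad U=n\eta^2(\sigma^2+18\zeta^2/\kappa).$$

Since $(1+\kappa/4)^k\le1+k\kappa/2$, iterating $k$ times and using (8) gives
$$\mathbb E\,\mathcal E_{t+k}\le(1-k\kappa/2)\,\mathbb E\,\mathcal E_t+2kU.$$
As $\mathcal E_0=0$, we have $\mathbb E\,\mathcal E_t\le2kU$ for $t<k$. By induction, $\mathbb E\,\mathcal E_t\le4U/\kappa$ for all $t$.

The average moves by $-\theta_t\eta\frac1n\sum_i\Gamma_i^{(t)}$. Since $\eta\le1/L$, smoothness gives
$$\mathbb Ef(\bar X^{(t+1)})\le\mathbb Ef(\bar X^{(t)})-\frac\eta4\mathbb E\|\nabla f(\bar X^{(t)})\|^2+\frac{\eta L^2}{2n}\mathbb E\,\mathcal E_t+\frac{L\eta^2\sigma^2}{2n}.$$
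Summing over $t$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar X^{(t)})\|^2\le\frac{4f_0}{\eta T}+\frac{2L\eta\sigma^2}{n}+8L^2\eta^2\Big(\frac{\sigma^2}{\kappa}+\frac{18\zeta^2}{\kappa^2}\Big).$$
Choose the largest $\eta\le\kappa/(12L)$ for which each of the last two terms is at most $\varepsilon/3$. Then $T=\lceil12f_0/(\eta\varepsilon)\rceil$ rounds suffice, which is the stated bound. ∎
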